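# An approximation scheme for the routing and spectrum allocation problem on paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The routing and spectrum allocation (RSA) problem asks for a route and an interval of frequency slots for each demand of an optical network, so that demands with a common arc receive disjoint intervals. When the network is a path, minimizing the number of slots is equivalent to interval coloring of interval graphs, also known as dynamic storage allocation. This problem is strongly NP-hard and, to our knowledge, its best approximation ratio has been $2+\varepsilon$ since 2004. We give a deterministic $(1+\varepsilon)$-approximation algorithm for arbitrary volumes. Its running time is a function of $\varepsilon$ times a fixed polynomial in the input size. A $(2+\varepsilon)$-approximation algorithm for RSA on bidirected rings follows.

*Keywords:* routing and spectrum allocation; dynamic storage allocation; interval coloring; approximation schemes

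## 1. Introduction

In a flex-grid optical network, a connection occupies consecutive frequency slots and keeps the same slots along its whole route. The *routing and spectrum allocation* (RSA) problem consists in choosing these routes and slots.

An instance is given by a digraph $G=(V,E)$ and a set $D$ of demands. Each demand $d$ has a source, a target reachable from it, and a positive integer volume $v(d)$. A solution gives $d$ a path from its source to its target and $v(d)$ consecutive slots in $\{0,\dots,\bar s-1\}$. Demands whose paths share an arc must receive disjoint sets of slots. We write $s_{\min}(G,D)$ for the least $\bar s$ that admits a solution.

Once the routes are fixed, RSA becomes an *interval coloring* problem on the graph of conflicts between demands. Bertero and Marenco [3] use this connection to study the polytope of the DR-AOV formulation. Their dimension and facet results assume that $\bar s$ exceeds $s_{\min}(G,D)$ by a given margin. They also point out that the complexity of RSA on particular families of networks is not well understood.

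The most basic family consists of the *path networks*, whose underlying undirected graph is a path. Here all routes are forced and the conflict graph is an interval graph. Computing $s_{\min}(G,D)$ is then the classical *dynamic storage allocation* problem, which is strongly NP-hard [6, problem SR2]. Kierstead [9, 10] obtained the first constant approximation ratio and later the ratio 6. Gergov [7, 8] improved it to 5 and then to 3. Buchsbaum, Karloff, Kenyon, Reingold and Thorup [4] obtained $2+\varepsilon$, together with approximation schemes for special cases. We know of no later improvement for general instances. For rings, the ratio $4+\varepsilon$ was obtained in [12].

In this work we determine the approximability of the problem on paths.

**Theorem 1.** *There is a deterministic algorithm that, given $\varepsilon\in(0,1]$, a path network $G$ and a set $D$ of demands, finds a solution with at most $(1+\varepsilon)\,s_{\min}(G,D)$ slots. Its running time is a computable function of $\varepsilon$ times a fixed polynomial in the input size.*

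In other words, dynamic storage allocation has an efficient polynomial-time approximation scheme. By strong NP-hardness, it has no fully polynomial one unless P = NP.

**Corollary 1.** *For every fixed $\varepsilon>0$, minimizing the number of slots on bidirected rings, with free choice of routes, admits a polynomial-time $(2+\varepsilon)$-approximation algorithm.*

Instances with only large volumes can be handled by dynamic programming, and instances with only small volumes by the results of [4]. Treating the two kinds separately loses a factor of 2. The usual way to combine them is to set aside an intermediate range of volumes. Such a range can be found by averaging when the goal is to select a profitable subset of the demands, a problem studied in [11]. When all demands must be served, this fails, because every range may fill the spectrum on some arc.

We overcome this with two arguments. First, we divide an optimal solution into blocks and set aside a different range in each block. We show that the ranges can be chosen so that little volume is set aside on any arc. It follows that the small demands crossing a sparse set of points can be merged into larger ones, without knowing the optimal solution. Second, we move the small demands that cross many of these points into a reserve of free spectrum, and we refill the reserve from the space that they leave. The same small reserve therefore serves for all rounds of the algorithm.

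We use the packing theorems of [4, 8] as stated in Section 2. Grouping the intervals through a point by both endpoints, and merging them into boxes, is an idea from [4], related to linear grouping [5]. We also use shifted cuts in the manner of Baker [1] and the rounding argument of Beck and Fiala [2].

Section 2 proves a structural property of near-optimal solutions. Section 3 derives the algorithm from it, and Section 4 contains final remarks and open questions.

## 2. Packings and chambers

We first restate the problem geometrically and recall the results that we need.

**Definition 1.** *An* item *$x$ consists of a bounded open interval $I(x)\subset\mathbb R$, called its* span, *and a rational* volume *$v(x)>0$. It* covers *the points of its span. Let $X$ be a finite set of items, and let $v(X)$ be its total volume.*

- *The* load *of $X$ at a point $u$ is the total volume of the items covering $u$. Its maximum over $u$ is $\operatorname{load}(X)$.*
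- *A* packing *of $X$ is a choice of positions $l_x\ge0$ such that the rectangles $I(x)\times[l_x,l_x+v(x))$ are pairwise disjoint. Its* height *is $\max_x(l_x+v(x))$. The least height of a packing is $\operatorname{opt}(X)$.*

Clearly $\operatorname{opt}(X)\ge\operatorname{load}(X)$. We use two elementary operations on packings. *Stretching* by $\sigma\ge1$ multiplies all positions by $\sigma$, which leaves space to multiply all volumes by $\sigma$ as well. Also, if all volumes are multiples of $g$, then rounding every position down to a multiple of $g$ gives a packing.

On a path with vertices $0,1,2,\dots$, a demand between $i$ and $j>i$ is an item with span $(i,j)$. The two directions of travel give independent sets of items. By the second operation with $g=1$, $s_{\min}(G,D)$ is the larger of their optima.

**Theorem 2** ([8]). *Every set $X$ of items satisfies $\operatorname{opt}(X)\le3\operatorname{load}(X)$.*

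**Theorem 3** ([4]). *A set of items with load $L$ and largest volume $\Delta$ can be packed, in deterministic polynomial time, with height $\big(1+O((\Delta/L)^{1/7})\big)L$.*

Let $\alpha\in(0,1/10]$ be a rational accuracy parameter, to be chosen in Section 3.2. By Theorem 3, there is a rational $\rho=\Theta(\alpha^7)$, with $0<\rho\le\alpha$, such that for every $\Lambda>0$,

$$\text{items with load at most }\Lambda\text{ and volumes at most }\rho\Lambda\text{ can be packed with height at most }(1+\alpha)\Lambda. \tag{1}$$

The next lemma is a standard variant of the Beck–Fiala theorem [2].

**Lemma 1.** *Let $a_{\beta,j}$ be nonnegative vectors with $\|a_{\beta,j}\|_1\le b$, where $b>0$, $\beta$ ranges over a finite set, and $1\le j\le J$. There are indices $j(\beta)$ such that, in every coordinate,*

$$\sum_\beta a_{\beta,j(\beta)}\le\frac1J\sum_{\beta,j}a_{\beta,j}+2b.$$

*Proof.* Start with $z_{\beta,j}=1/J$. Suppose that $n>0$ variables lie strictly between 0 and 1. They occur in at most $n/2$ of the equations $\sum_jz_{\beta,j}=1$. Call a coordinate *active* if its coefficients on these variables add up to more than $2b$. Fewer than $n/2$ coordinates are active.

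We can therefore move these variables in a nonzero direction that preserves the equations and the active coordinates of $\sum z_{\beta,j}a_{\beta,j}$. Move until a variable reaches 0 or 1, and repeat. A coordinate changes only after it has become inactive, and then by at most $2b$ in total. $\square$

**Definition 2.** *A finite set $P\subset\mathbb R$ is $(\delta,q)$-*sparse *for $X$ if every item of $X$ with volume less than $\delta$ covers at most $q$ points of $P$.*

The following theorem places almost all very small items that cover a point of a sparse set inside rectangles, which we call *chambers*. Everything in a chamber is small compared with that chamber, so its contents can be rearranged by (1).

**Theorem 4.** *For every $\delta\in(0,1]$ and integer $q\ge1$ there is $h=h(\alpha,\delta,q)\in(0,1]$ with the following property. Let $\operatorname{opt}(X)\le4$ and let $P$ be $(\delta,q)$-sparse for $X$. Then there are a set $\mathcal C$ of new items, the chambers, and a partition of $X$ into sets $X_0$, $X_1$ and $X_\Gamma$ for $\Gamma\in\mathcal C$, such that:*

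*(a) $\operatorname{load}(X_0)\le28\alpha$;*

*(b) $\operatorname{opt}(X_1\cup\mathcal C)\le\operatorname{opt}(X)+9\alpha$;*

*(c) every $\Gamma\in\mathcal C$ has $v(\Gamma)\ge h$, and the items of $X_\Gamma$ have spans inside $I(\Gamma)$, volumes at most $\rho v(\Gamma)$, and load at most $v(\Gamma)$;*

*(d) no item of $X_1$ with volume at most $h$ covers a point of $P$.*

*Proof.* Set

$$R=\Big\lceil\frac2{\alpha\rho}\Big\rceil,\qquad J=\Big\lceil\frac R{\alpha^2}\Big\rceil,\qquad m=\Big\lceil\frac q\alpha\Big\rceil,\qquad N=20J^2+1,$$

$$h_0=\min\Big\{\alpha\delta,\frac1{2mNJ}\Big\},\qquad h_j=h_0R^{-j},\qquad h=h_J.$$

*Step 1: aligning an optimal packing.* The *class* of an item $x$ is the least $j\ge0$ with $h_j\le\alpha v(x)$. An item of class $j\ge1$ has volume less than $h_{j-1}/\alpha\le\delta$.

Stretch an optimal packing by $1+2\alpha$, giving each item $x$ a rectangle of height $(1+2\alpha)v(x)$. If $x$ has class $j$, move the top and bottom of this rectangle inwards to multiples of $h_j$. The result, called the *frame* of $x$, has height between $v(x)$ and $2v(x)$. The frames are pairwise disjoint, and

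$$\text{a frame of class at least }j+2\text{ has height at most }2h_{j+1}/\alpha\le\rho h_j. \tag{2}$$

Let $Y$ be the least multiple of $h_0$ that is at least $(1+2\alpha)\operatorname{opt}(X)$. Then $Y\le\operatorname{opt}(X)+9\alpha\le5$. A *$j$-cell* is an interval $[ah_j,(a+1)h_j)\subseteq[0,Y)$ with $a$ an integer.

Add to $P$ one point to the left of all spans and one to the right, and write $P=\{p_0<\dots<p_r\}$. The intervals $[p_i,p_{i+1})$ are the *gaps*.

*Step 2: rooms.* Let $C$ be a $j$-cell. A point $u\in[p_0,p_r]$ is *blocked* for $C$ if a frame of class at most $j$ meets $\{u\}\times C$. By alignment, such a frame contains $\{u\}\times C$. A *$j$-room* is a set $I\times C$, where $I$ is a maximal interval of points that are not blocked for $C$. Since frames are disjoint,

$$\text{if a frame of class greater than }j\text{ meets }\mathbb R\times C,\text{ then no point of its span is blocked for }C. \tag{3}$$

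In particular, if this frame meets the $j$-room $I\times C$, then its span is contained in $I$.

Let $A_j$ be the union of the $j$-rooms $I\times C$ with $I\cap P\ne\emptyset$. Every $(j+1)$-room lies in a $j$-room, so $A_1\supseteq A_2\supseteq\cdots$. Define

$$\varphi(u,y)=\big|\{j\in\{1,\dots,J+1\}:(u,y)\in A_j\}\big|.$$

For $1\le j\le J$, we have $\varphi=j$ exactly on $A_j\setminus A_{j+1}$.

*Step 3: sampling.* Fix a gap $[p_i,p_{i+1})$ and a height $y$. If $u$ lies in the gap and $(u,y)\in A_j$, then the $j$-room containing $(u,y)$ reaches $p_i$ or $p_{i+1}$. The set of such $u$ is thus the union of an initial and a final segment of the gap. Consequently, $\varphi(\cdot,y)$ changes its value at most $2(J+1)$ times in the gap.

Define the *distance* between two points $u,u'$ of the gap as the measure of $\{y:\varphi(u,y)\ne\varphi(u',y)\}$. The gap splits into finitely many consecutive intervals, possibly single points, on each of which the function $\varphi(u,\cdot)$ does not depend on $u$. The distances between consecutive intervals add up to at most $2(J+1)Y\le20J$.

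Scan these intervals from left to right. Take a *sample* point in the first one, and take a new sample whenever the distance to the last sample exceeds $1/J$. This gives at most $N$ samples per gap. Every point is within distance $1/J$ of a sample in its own gap.

*Step 4: choosing a scale in each block.* For each $0$-cell $C=[ah_0,(a+1)h_0)$, cut the strip $[p_0,p_r)\times C$ at the points $p_i$ with $i\equiv a\pmod m$. We call the resulting rectangles *blocks*. Each block is the product of at most $m$ consecutive gaps and a $0$-cell.

For a block $\beta$ and $1\le j\le J$, let $a_{\beta,j}$ be the vector indexed by the samples whose entry at $u$ is the measure of

$$\{y:(u,y)\in\beta,\ \varphi(u,y)=j\}.$$

We have $\|a_{\beta,j}\|_1\le mNh_0\le1/(2J)$, and every entry of $\sum_{\beta,j}a_{\beta,j}$ is at most $Y\le5$. Take indices $j(\beta)$ from Lemma 1 and let

$$Z=\bigcup_\beta\big(\beta\cap\{\varphi=j(\beta)\}\big).$$

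The vertical section of $Z$ at any sample has measure at most $6/J$. The blocks do not change within a gap, so Step 3 gives

$$\text{every vertical section of }Z\text{ has measure at most }7/J. \tag{4}$$

*Step 5: the items set aside.* We put four kinds of items in $X_0$, and we bound their load at an arbitrary point $u$.

(i) *Items of class at least 2 whose frame meets more than one $0$-cell.* Above $u$, at most one frame crosses each cell boundary. By (2), their load is at most $\rho Y\le5\alpha$.

(ii) *The other items of class at least 2 whose frame is not inside a block.* Such an item lies in some $0$-cell $[ah_0,(a+1)h_0)$ and covers a point $p_i$ with $i\equiv a\pmod m$. If it also covers $u$, then sparsity confines $i$ to a set of $2q$ indices that depends only on $u$. The cells with the corresponding residues have total height at most $2q(Y/m+h_0)\le11\alpha$, which bounds the load.

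(iii) *Items of class at least $j(\beta)+2$ whose frame lies in a block $\beta$ and meets more than one $j(\beta)$-cell.* As in (i), they contribute at most $\rho h_0$ in each block above $u$. Their load is at most $5\alpha$.

(iv) *Items of class $j(\beta)+1$ whose frame lies in a block $\beta$ and meets $A_{j(\beta)}$.* Let $x$ be such an item and put $j=j(\beta)$. By alignment and (3), its frame contains a set $I(x)\times C'\subseteq A_j$, where $C'$ is a $(j+1)$-cell. This set is disjoint from $A_{j+1}$, because $x$ blocks $C'$. Hence it lies in $Z$. These sets are disjoint for different items, and $v(x)<(R/\alpha)h_{j+1}$. By (4), the load is at most $7R/(\alpha J)\le7\alpha$.

The four bounds add up to $28\alpha$, which proves (a).

*Step 6: the chambers.* Intersect each block $\beta$ with each of the $j(\beta)$-rooms that make up $A_{j(\beta)}$. This gives pairwise disjoint rectangles. Each one of positive width defines a chamber, whose span is the interior of its horizontal side and whose volume is $h_{j(\beta)}\ge h$.

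Suppose that the frame of an item $x\notin X_0$ meets a chamber $\Gamma$ in the block $\beta$, and put $j=j(\beta)$. The class of $x$ exceeds $j\ge1$, so its frame lies in $\beta$ by (i) and (ii). Its class is at least $j+2$ by (iv). Its frame then lies in $\Gamma$ by (iii) and (3), and $v(x)\le\rho v(\Gamma)$ by (2). We put $x$ in $X_\Gamma$.

All remaining items form $X_1$. Their frames avoid the chambers, so (b) and (c) hold.

Finally, let $x\notin X_0$ have volume at most $h$ and cover a point of $P$. Its class exceeds $J$, so its frame lies in some block $\beta$. By (3), the frame lies in $A_{j(\beta)}$. It therefore meets a chamber, and $x\notin X_1$. This proves (d). $\square$

## 3. The approximation scheme

The chambers depend on an optimal packing, and the algorithm does not compute them. We use them to show that a fixed rule for merging small items increases the optimum only slightly.

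### 3.1. Boxing the items that cover a sparse set

**Definition 3.** *A* box *is an auxiliary item $b$. To* place *a set of items in $b$ is to give a packing of them with height at most $v(b)$, where all their spans are contained in $I(b)$.*

**Theorem 5.** *For every rational $\delta\in(0,1]$ and integer $q\ge1$ there is a computable rational $H=H(\alpha,\delta,q)\in(0,\delta]$ with the following property. Let $\operatorname{opt}(X)\le4$ and let $P$ be $(\delta,q)$-sparse for $X$. For $p\in P$, let $U_p\subseteq X$ be pairwise disjoint sets of items that cover $p$ and have volume at most $\rho H$. Put $U=\bigcup_pU_p$.*

*Then we can compute in polynomial time sets $B_p$ of boxes of volume $H$, and place the items of $U_p$ in the boxes of $B_p$, so that*

$$\operatorname{opt}\Big((X\setminus U)\cup\bigcup_pB_p\Big)\le\operatorname{opt}(X)+150\alpha.$$

*The span of each box of $B_p$ is a union of spans of items of $U_p$.*

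*Proof.* Take $h$ from Theorem 4 and set

$$\theta=\frac{\alpha h}{40q},\qquad H=\min\Big\{\delta,\ \rho h,\ \frac{\alpha\theta^2h}{300q}\Big\}.$$

*Construction.* Sort $U_p$ by left endpoints and divide it into consecutive *left runs* of volume at most $2\theta$, all but the last having volume at least $\theta$. Since $v(U_p)\le4$, there are at most $5/\theta$ runs. Define the *right runs* in the same way from the right endpoints.

A *type* is a nonempty intersection of a left run and a right run, so $U_p$ has at most $25/\theta^2$ types. The *hull* of a type is the union of the spans of its items. It is an open interval containing $p$.

For each type $\tau$, stack its items in boxes of volume $H$ whose span is the hull of $\tau$. Open a new box whenever the next item does not fit. Every box except the last receives volume at least $(1-\rho)H$. Hence the number $n_\tau$ of boxes satisfies

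$$v(\tau)\le n_\tau H\le(1+2\alpha)v(\tau)+H. \tag{5}$$

*The error caused by the hulls.* Call an item of $U_p$ *exceptional at $u$* if it does not cover $u$ but the hull of its type contains $u$. Suppose $u<p$. The left run of an exceptional item then contains both a left endpoint less than $u$ and a left endpoint at least $u$. At most one run has this property. The case $u>p$ is symmetric, so

$$\text{the items of }U_p\text{ that are exceptional at }u\text{ have volume at most }2\theta. \tag{6}$$

If a hull from $U_p$ contains $u$, then some item of volume less than $\delta$ covers both $p$ and $u$. By sparsity, this happens for at most $2q$ points $p$. Thus the items exceptional at $u$ have total volume at most $4q\theta\le\alpha h$.

*Assigning boxes to chambers.* Apply Theorem 4 to $X$ and $P$. By (d), every item of $U$ lies in $X_0$ or in some $X_\Gamma$. By (b) and (c), at most $5/h$ chambers cover any point.

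For each type $\tau$ and each chamber $\Gamma$ whose span contains the hull of $\tau$, assign $\lfloor v(\tau\cap X_\Gamma)/H\rfloor$ boxes of $\tau$ to $\Gamma$. There are enough boxes by (5).

Consider $X_\Gamma\setminus U$ together with the boxes assigned to $\Gamma$. At any point, their load exceeds that of $X_\Gamma$ by at most the volume of the exceptional items. Their load is therefore at most $v(\Gamma)+\alpha h\le(1+\alpha)v(\Gamma)$. Their volumes are at most $\rho v(\Gamma)$. By (1), they can be packed with height $(1+\alpha)^2v(\Gamma)\le(1+3\alpha)v(\Gamma)$.

Stretch an optimal packing of $X_1\cup\mathcal C$ by $1+3\alpha$ and insert these packings in the chambers. The resulting height is at most

$$(1+3\alpha)(\operatorname{opt}(X)+9\alpha)\le\operatorname{opt}(X)+24\alpha. \tag{7}$$

*The remainder.* We must still pack $X_0\setminus U$ and the unassigned boxes. Let $M$ be the set of items of $U$ that lie in a chamber whose span does not contain the hull of their type. Such an item is exceptional at an endpoint of the span of its chamber. By (6),

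$$v(M\cap U_p)\le\frac5h\cdot4\theta=\frac{\alpha}{2q}.$$

By (5), the unassigned boxes of a type $\tau$ have total volume at most

$$2\alpha v(\tau)+v(\tau\cap X_0)+v(\tau\cap M)+6H/h. \tag{8}$$

Here the last term accounts for the term $H$ in (5) and for rounding down in at most $5/h$ chambers.

Fix a point $u$ and add (8) over the types whose hull contains $u$. Each item of these types covers $u$ or is exceptional at $u$. We obtain the following bounds.

- The first terms add up to at most $2\alpha(4+\alpha)\le10\alpha$.
- The second terms, together with the load of $X_0\setminus U$ at $u$, add up to at most $\operatorname{load}(X_0)+\alpha\le29\alpha$.
- The third terms add up to at most $\alpha$.
- The fourth terms add up to at most $2q\cdot(25/\theta^2)\cdot(6H/h)\le\alpha$.

The remainder thus has load at most $41\alpha$. By Theorem 2 it fits in an additional strip of height $123\alpha$. Together with (7), this proves the theorem. $\square$

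### 3.2. Eliminating all small items

In general there is no sparse set that meets the spans of all small items. We therefore apply Theorem 5 in rounds. In each round, the items that violate sparsity are moved into empty boxes prepared in the previous round.

**Theorem 6.** *For every integer $K\ge6$ there is a computable rational $\delta^*>0$ with the following property. Given a set $X$ of items with $\operatorname{load}(X)=1$, we can compute a set $B$ of items of volume at least $\delta^*$ such that*

$$\operatorname{opt}(B)\le\operatorname{opt}(X)+6/K,$$

*and we can convert any packing of $B$ into a packing of $X$ of no greater height. Both computations take time bounded by a computable function of $K$ times a fixed polynomial in the input size.*

*Proof.* Let $n=|X|$. Only the order of the endpoints matters, so we assume that they are integers in $[0,2n]$. Put

$$\eta=1/K,\qquad\alpha=\eta^2/150,\qquad q=4/\alpha+3.$$

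With the function $H$ of Theorem 5, define

$$H_0=\eta,\qquad\delta_k=\rho H_k,\qquad H_{k+1}=H(\alpha,\delta_k,q),\qquad r_k=5\eta-5k\alpha.$$

For $0\le k\le K$ we have $H_{k+1}\le\delta_k\le\rho\eta$ and $3\eta+4\alpha\le r_k\le1$.

After $k$ rounds we have a set $S_k\subseteq X$ of *loose* items and a set $B_k$ of boxes and other items of $X$. We also have a set $Q_k\subseteq[0,2n]$ of multiples of $1/2$ that contains $0$ and $2n$. The open intervals between consecutive points of $Q_k$ are the *$k$-windows*. We maintain the following properties.

1. Loose items have volume less than $\delta_k$, and members of $B_k$ have volume at least $\delta_k$.
2. The span of each loose item lies in a $k$-window, and $\operatorname{load}(S_k)\le1-k\eta$.
3. Every item of $X$ and every box created so far belongs to $B_k\cup S_k$ or is placed, possibly through nested boxes, in a box of $B_k$.
4. Each $k$-window $W$ has a *reserve*. This is a set of empty boxes with span $W$ and volume $H_k$, of total volume at least $r_k$. These boxes need not belong to $B_k$.
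5. $\operatorname{opt}(B_k\cup S_k)\le\operatorname{opt}(X)+5\eta+150k\alpha$.

The bound in property 5 is at most $\operatorname{opt}(X)+6\eta\le4$, by Theorem 2.

Initially $Q_0=\{0,2n\}$, and the reserve consists of five boxes of volume $\eta$. The set $B_0$ consists of these boxes and the items of volume at least $\delta_0$. The other items form $S_0$. We now describe the round from $k<K$ to $k+1$. Write $\lambda=1-k\eta$.

*Step 1: cut points.* Put $c_0=0$. Given $c_i$, let $b$ be the least integer such that the loose items with span inside $(c_i,b)$ have load greater than $\lambda-\eta$. Put $c_{i+1}=b-1/2$. Since some span with integer endpoints lies in $(c_i,b)$, we have $c_{i+1}>c_i$. If there is no such $b$, put $c_{i+1}=2n$ and stop. By construction,

$$\text{the loose items that cover no cut point have load at most }\lambda-\eta. \tag{9}$$

A loose item covering both $c_i$ and $c_{i+1}=b-1/2$ covers all of $(c_i,b)$, and its span is not inside that interval. At some point of $(c_i,b)$, the items with span inside it already have load greater than $\lambda-\eta$. Hence the loose items covering two given consecutive cut points have volume less than $\eta$.

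Call a loose item *long* if it covers at least two cut points. A long item that covers a point of $[c_i,c_{i+1})$ covers one of the pairs $\{c_{i-1},c_i\}$, $\{c_i,c_{i+1}\}$ and $\{c_{i+1},c_{i+2}\}$. Therefore

$$\text{the long items have load less than }3\eta. \tag{10}$$

*Step 2: new windows.* A long item has at most one endpoint in $(c_i,c_{i+1})$. If it has one, it covers $c_i$ or $c_{i+1}$, so such items have total volume less than $6\eta\le1$. Scan these endpoints from left to right, adding up the volumes of their items. Whenever the sum exceeds $\alpha$, mark the current point and restart the sum after it. At most $1/\alpha$ points of $(c_i,c_{i+1})$ are marked.

Let $Q_{k+1}$ consist of $Q_k$, the cut points and the marked points. For a $(k+1)$-window $W$, let $\ell_W<3\eta$ be the total volume of the long items whose span contains $W$. Any other long item that meets $W$ has an endpoint in $W$. Hence

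$$\text{the load of the long items at each point of }W\text{ is at most }\ell_W+\alpha. \tag{11}$$

*Step 3: boxing.* In $B_k\cup S_k$, replace each long item by one copy for every $(k+1)$-window inside its span. The copy has that window as its span and keeps the volume of the item. Slice each copy horizontally into *placeholders* of volume at most $\delta_{k+1}$. Call the resulting set $X'$. Cutting rectangles cannot increase the optimum, so $\operatorname{opt}(X')\le\operatorname{opt}(B_k\cup S_k)\le4$.

Let $P$ consist of $Q_{k+1}$ and the midpoints of the $(k+1)$-windows. A loose item that is not long covers at most one cut point, at most $2/\alpha$ marked points, and no point of $Q_k$. It thus covers at most $2(1+2/\alpha)+1=q$ points of $P$. A placeholder covers one point of $P$. Hence $P$ is $(\delta_k,q)$-sparse for $X'$.

For $p\in Q_{k+1}$, let $U_p$ consist of the loose items that are not long, have volume less than $\delta_{k+1}$, and have $p$ as the leftmost point of $Q_{k+1}$ in their span. For the midpoint $p$ of a window $W$, let $U_p$ consist of the placeholders with span $W$.

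Apply Theorem 5 to $X'$ and these sets, and then remove the placeholders from their boxes. Each $(k+1)$-window $W$ now has empty boxes with span $W$ and volume $H_{k+1}$, of total volume at least $\ell_W$.

Let $B_{k+1}$ consist of $B_k$, the boxes just created, and the loose items that are not long and have volume at least $\delta_{k+1}$. Let $S_{k+1}$ consist of the loose items of volume less than $\delta_{k+1}$ that cover no point of $Q_{k+1}$. Then $B_{k+1}\cup S_{k+1}$ is exactly the set whose optimum is bounded by Theorem 5. Properties 1 and 5 follow, and property 2 follows from (9).

*Step 4: using and refilling the reserve.* For each $(k+1)$-window $W$, create

$$\Big\lfloor\frac{r_k-4\alpha-\ell_W}{H_{k+1}}\Big\rfloor\ge0$$

*additional* empty boxes with span $W$ and volume $H_{k+1}$. These are not added to $B_{k+1}$. Together with the empty boxes from Step 3, they form the reserve of $W$. Its volume is at least $r_k-4\alpha-H_{k+1}\ge r_{k+1}$, which gives property 4.

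To obtain property 3, we place the long items and the additional boxes in the old reserves. Fix a $k$-window $W_0$, and consider the long items and additional boxes with span inside $W_0$. Their load is at most $\Lambda=r_k-3\alpha$. This follows from (11) inside the new windows, and from (10) at the points of $Q_{k+1}$. Their volumes are at most $\delta_k=\rho H_k\le\rho\Lambda$. By (1), we can compute a packing $l$ of them with height at most $(1+\alpha)\Lambda\le r_k-2\alpha$.

Number the reserve boxes of $W_0$ from $0$ to $\nu-1$, and put $w=(1-\rho)H_k$. Since $\nu H_k\ge r_k$, we have $\nu w\ge r_k-\alpha$. Place each $x$ in box number $i=\lfloor l_x/w\rfloor<\nu$, at position $l_x-iw$. It fits because $v(x)\le\rho H_k$. Items placed in the same box keep their relative positions, so they do not overlap. This completes the round.

After $K$ rounds, $S_K$ has load zero and is empty. Take $B=B_K$ and $\delta^*=\delta_K$. Property 5 gives the bound on $\operatorname{opt}(B)$. By property 3, unfolding the boxes in any packing of $B$ gives a packing of $X$.

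Each round has $O(n)$ windows and creates $O(n^2/\delta^*)$ placeholders and boxes. It uses only sorting, scanning and the algorithm of Theorem 3. This proves the bound on the running time. $\square$

### 3.3. Paths and rings

When all volumes are large, a standard dynamic program finishes the work.

*Proof of Theorem 1.* We treat each direction of travel separately. Let $X$ be its set of items, scaled so that $\operatorname{load}(X)=1$. Put $K=\lceil10/\varepsilon\rceil$ and $\eta=1/K$, and compute $B$ by Theorem 6. Since $\operatorname{opt}(B)\le4$, at most $4/\delta^*$ items of $B$ cover any point.

Round each volume in $B$ up to a multiple of $g=\eta\delta^*$. Each volume grows by a factor of at most $1+\eta$, and by stretching so does the optimum. The rounded instance has an optimal packing whose positions are multiples of $g$ in $[0,5]$.

To find such a packing, scan the open intervals between consecutive endpoints from left to right. A *state* of an interval is a packing, with these positions, of the items that cover it. There are at most $(5/g+1)^{4/\delta^*}$ states per interval. States of consecutive intervals are *compatible* if they agree on their common items. Packings with these positions correspond exactly to sequences of compatible states, so dynamic programming finds one of least height.

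By Theorem 6 we obtain a packing of $X$ with height at most

$$(1+\eta)(\operatorname{opt}(X)+6\eta)\le\operatorname{opt}(X)+10\eta\le(1+\varepsilon)\operatorname{opt}(X),$$

where we used $1\le\operatorname{opt}(X)\le3$. Finally, undo the scaling and round all positions down to integers. $\square$

For rings we use the standard device of deleting one link.

*Proof of Corollary 1.* Let $G'$ be the path network obtained by deleting both arcs of one link of the ring $G$. Consider an optimal solution on $G$. The demands that use the deleted clockwise arc have total volume at most $s_{\min}(G,D)$. Route them counterclockwise, and stack them in a new band of $s_{\min}(G,D)$ slots.

Treat the demands that use the other deleted arc symmetrically. They can use the same band, because the two groups travel in opposite directions. Hence $s_{\min}(G',D)\le2s_{\min}(G,D)$. It remains to apply Theorem 1 to $G'$ with accuracy $\min\{1,\varepsilon/2\}$. $\square$

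## 4. Concluding remarks

We have shown that the minimum number of slots on a path network can be approximated within any fixed factor greater than one in polynomial time. By Theorem 6, every instance is equivalent, up to this accuracy, to one in which each arc carries a bounded number of demands. The reduction is computed from the demands alone.

The algorithm is not practical as it stands. The parameters above give a dependence on $1/\varepsilon$ that is triply exponential, and it would be useful to know how far this can be reduced.

On rings, we have not obtained an approximation scheme. A chamber may then go around the whole ring, and (1) fails for circular arcs even when all volumes are equal and small. Whether the number of slots on rings can be approximated within $1+\varepsilon$ is left open.
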